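# THE EVALUATION COMPLEXITY OF THE SHORTEST-SUBGRADIENT TEST IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

Nurminski proposed to improve a control by following the shortest subgradient of an exact penalty function. We determine, up to constants, how many evaluations beyond the initial trajectory are needed to make this subgradient shorter than $\varepsilon$ without increasing the cost. The setting is that of normalized smooth problems of unrestricted dimension, with horizon $T$ and Lipschitz constant $L\ge1$. For fixed $L>1$ and $\varepsilon$, the number stays bounded in $T$ if $\varepsilon>\sqrt{1-L^{-2}}$. It has order $L^{T/2}$ at this threshold and order $L^T$ below it. Below the threshold, methods that see only the cost and its adjoint gradient need $L^{3T/2}$ evaluations, which is sharp up to a power of $T$.

## 1. INTRODUCTION

Let a control $u=(u(0),\dots,u(T-1))$ determine a trajectory and a cost by

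$$x(t+1)=g_t(x(t),u(t)),\qquad J(u)=f(x(T)),\tag{1}$$

with $x(0)$ given. Norms are Euclidean or the induced operator norms, and the dimensions are finite but arbitrary. For $L\ge1$, let $\mathcal P(L,T)$ be the class of problems in which the derivatives $g_t'$ and $\nabla f$ are 1-Lipschitz and

$$\|\partial_xg_t\|\le L,\quad\|\partial_ug_t\|\le1,\quad\|\nabla f\|\le1,\quad f\ge0,\quad J(0)\le1 .$$

We often count time backwards. With $x_j=x(T-j)$, $u_j=u(T-1-j)$ and $G_j=g_{T-1-j}$, the system reads $x_j=G_j(z_j)$, where $z_j=(x_{j+1},u_j)$.

Nurminski [1] penalized the largest residual of (1) and proved the penalty exact for coefficients above $\Lambda=1+L+\dots+L^{T-1}$. His argument gives, for arbitrary states and controls,

$$J(u)\le f(x_0)+\sum_jL^j\|x_j-G_j(z_j)\|.\tag{2}$$

His method moves the control against the shortest subgradient of the penalty function and then recomputes the states. Let $A_j,B_j$ be the partial derivatives of $G_j$ along the trajectory. For a large penalty coefficient, the length $\sigma(u)$ of this subgradient satisfies

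$$\sigma(u)^2=\min_p\Big\{\|\nabla f(x_0)-p_0\|^2+\sum_{j=1}^{T-1}\|A_{j-1}^*p_{j-1}-p_j\|^2+\sum_{j=0}^{T-1}\|B_j^*p_j\|^2\Big\}.\tag{3}$$

Thus $\sigma$ is the least norm of the gradient of the Lagrangian. Equivalently, it is the length of the projection $d$ of the cost gradient on the tangent space of the manifold of trajectories.

By (2), a step $-L^{1-T}d$ lowers $J$ by at least $L^{1-T}\sigma^2/2$. With this step the method reaches $\sigma\le\varepsilon$ within $2L^{T-1}\varepsilon^{-2}$ iterations of $T+1$ evaluations each. We ask how far this can be improved. We also take up the comparison with the adjoint gradient, which [1] left to future work.

Call $u$ an *$\varepsilon$-solution* if $J(u)\le J(0)$ and $\sigma(u)\le\varepsilon$, where $0<\varepsilon<1$. A *stage call* returns the value and derivative of $f$, or of one $g_t$, at one arbitrary point. These data along the trajectory of $u=0$ are supplied free. Let $N(\varepsilon)$ be the least budget of stage calls with which a randomized method finds an $\varepsilon$-solution with probability at least $1/2$ on every problem of $\mathcal P(L,T)$. Define $N_{\rm adj}(\varepsilon)$ likewise for methods whose only information comes from calls returning $J(u)$ and $\nabla J(u)$.

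The answer involves the Riccati recursion

$$R_0=0,\qquad R_T(s)=\frac X{1+X},\quad X=s+L^2R_{T-1}(s/L).\tag{4}$$

The function $R_T$ increases continuously from 0 to 1. If $s_*$ is the root of $R_T(s_*)=\varepsilon^2$, then

$$1+N(\varepsilon)\asymp1+1/s_*\tag{5}$$

for all $T$ and $\varepsilon$, with constants depending only on an upper bound for $L$. This has three explicit consequences.

(a) If $\varepsilon^{-2}\ge2\sum_{j<T}L^{-2j}$, then $1+N\asymp\Lambda\varepsilon^{-2}$. So Nurminski's penalty constant measures the difficulty of the problem itself.

(b) If $L=1$, then $1+N\asymp\varepsilon^{-2}\min\{T,\varepsilon^{-2}\}$.

(c) Fix $L>1$, and put $\varepsilon_*=\sqrt{1-L^{-2}}$ and $\Delta=\varepsilon^{-2}-\varepsilon_*^{-2}$. For large $T$, uniformly in $\varepsilon$,

$$1+N\asymp\begin{cases}\min\{|\Delta|^{-1},L^{T/2}\},&\varepsilon>\varepsilon_*,\\ L^{T/2}+\Delta L^T,&\varepsilon\le\varepsilon_*.\end{cases}$$

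The closest lower bound is that of Carmon, Duchi, Hinder and Sidford [2], which gives $\varepsilon^{-2}$ for one smooth function. Placed at the first stage of an amplifying system, it gives $L^T\varepsilon^{-2}$ for small $\varepsilon$, but it yields neither (b) nor the critical behaviour in (c). For control problems, upper bounds appear in [3,4] and a local comparison of shooting methods in [5]. Pan [6] has a lower bound for zero-respecting methods in a different multilevel model. We know of no earlier form of (5), of the threshold, or of the exponent $3/2$.

Section 2 studies (4) and derives (a)–(c) from (5). Sections 3 and 4 prove the two halves of (5). Section 5 treats adjoint methods, and Section 6 extends the lower bounds to time-invariant systems.

## 2. SOME THEORY OF THE RICCATI RECURSION

Unless stated otherwise, positive constants $c,C,\dots$ depend only on an upper bound for $L$. For $\kappa=(\kappa_0,\dots,\kappa_{h-1})$ and $\kappa_{-1}=1$ put

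$$D=\sum_{j<h}L^{2j}(\kappa_{j-1}-\kappa_j)^2,\qquad V=\sum_{j<h}L^j\kappa_j^2 .$$

Minimizing first over $\kappa_1,\dots,\kappa_{h-1}$ shows that $R_h(s)=\min(D+sV)$. The minimizer has $\kappa_0=1/(1+X)=1-R_h(s)$.

Let $\bar R_h(s)$ be the same minimum under the constraint $\kappa_{h-1}=0$. Restriction and extension by zero give

$$R_h\le R_T\le\bar R_h\qquad(h\le T).\tag{6}$$

Replacing $\kappa_j$ by $\min_{-1\le i\le j}|\kappa_i|$ increases neither $D$ nor $V$. Hence both minimizers are nonnegative and nonincreasing. The unconstrained one satisfies

$$L^{2j}(\kappa_{j-1}-\kappa_j)=s\sum_{i\ge j}L^i\kappa_i\le R_h(s),\tag{7}$$

with equality at $j=0$.

**Lemma 1.** *For $0<s\le1$ we have $R_h(s/2)+cs\le R_h(s)$. There is a constant $k_0$ such that, if also $h\sqrt s\ge k_0$, then $\bar R_h(s/2)\le R_h(s)$.*

*Proof.* Take the minimizer for $R=R_h(s)$. Halving $s$ saves $sV/2$, and $\kappa_0\ge1/(2+L^2)$. This proves the first claim.

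Put $\mu=L-1+\sqrt s$, $m=\kappa_{h-1}$ and $k=h\sqrt s\ge4$. The trial sequence $(L(1+\mu))^{-j-1}$ gives

$$R\le5\mu(1+\mu)\le C\mu.\tag{8}$$

By (7), $\kappa_j\ge1-(j+1)R$. Together with $\kappa_0\ge c$ and $h\ge1/\mu$, this gives $V\ge c/\mu$. Next,

$$s^2\sum_{j<h}L^j\ge s^2\Big(h+\binom h4(L-1)^3\Big)\ge ck\mu^3 .$$

So (7) yields $m\le Cs/(k\mu^2)\le C/k$, and therefore $mR\le CsV/k$.

Take $k$ so large that $m\le1/2$ and $6mR\le sV/2$. The sequence $(\kappa_j-m)/(1-m)$ ends in zero, does not increase $V$, and increases $D$ by at most $6mR$. Halving $s$ pays for this increase. Q.E.D.

**Lemma 2.** *Statements (a)–(c) hold with $1/s_*$ in place of $N$.*

*Proof.* Suppose $\sum_{j<T}\alpha_j=1$ and put $I_j=\sum_{i\ge j}\alpha_i$. Then $1=\sum I_j(\kappa_{j-1}-\kappa_j)+\sum\alpha_j\kappa_j$. The Cauchy–Schwarz inequality, with the equality case supplied by (7), gives Thomson's principle

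$$\frac1{R_T(s)}=\min_\alpha\Big\{\sum L^{-2j}I_j^2+\frac1s\sum L^{-j}\alpha_j^2\Big\}.\tag{9}$$

We have $\sum L^{-j}\alpha_j^2\ge1/\Lambda$, with equality at $\alpha_j=L^j/\Lambda$. Hence $0\le1/R_T(s)-1/(s\Lambda)\le\sum_{j<T}L^{-2j}$, which proves (a).

For $L=1$ and $s\le1$, spread $\alpha$ evenly over the first $\min\{T,\lceil s^{-1/2}\rceil\}$ indices. This gives $R_T(s)\ge\frac15\min\{sT,\sqrt s\}$. The reverse bound, up to a constant, follows from $\kappa\equiv1$ and (8). If $s_*>1$, then $\varepsilon^2>1/2$. This proves (b).

For (c), let the constants depend on $L$ and put $\rho=\varepsilon_*^{-2}=\sum_{j\ge0}L^{-2j}$. For $T\ge2$ and $s\le s_1(L)$ we claim

$$\frac c{sL^T}-Cs\le\frac1{R_T(s)}-\rho\le\frac C{sL^T}-cs.\tag{10}$$

For the upper bound take $\alpha_0=s(\rho-1)/2$ and $\alpha_{T-1}=1-\alpha_0$. For the lower bound, $I_j^2\ge2I_j-1$ shows that the first sum in (9) is at least

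$$\rho-\rho L^{-2T}-2\rho\sum L^{-2i}|\alpha_i|.$$

Half of the second term of (9), added to the last term here, is at least $-2s\rho^2\sum L^{-3i}$. The other half is at least $1/(2s\Lambda)$, which absorbs $\rho L^{-2T}$ for small $s$. This proves (10).

If $s_*\le s_1$, the middle of (10) equals $\Delta$ at $s=s_*$, and solving the two inequalities gives (c). If $s_*>s_1$ and $T$ is large, (10) at $s_1$ gives $-\rho<\Delta\le-c$, so both sides of (c) have order one. Q.E.D.

## 3. PENALTY METHOD WITH STAGEWISE RELINEARIZATION

The method renews one linearization at a time, in the manner of incremental majorization [7]. Given a small $s>0$, put $h=\min\{T,\lfloor1/(64\sqrt s)\rfloor\}$. Keep $u_j=0$ for $j\ge h$, which fixes $x_h$. Write $z_{-1}=x_0$, $\ell_{-1}=1$, and $\ell_j=L^j$ for $j\ge0$.

Let $\tilde f$ and $\tilde G_j$ be the linearizations at points $\hat z_{-1}$ and $\hat z_j$. Define the strongly convex function

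$$\Psi(z)=\tilde f(x_0)+2\sum_{j=0}^{h-1}L^j\|x_j-\tilde G_j(z_j)\|+2\sum_{j=-1}^{h-1}\ell_j\|z_j-\hat z_j\|^2 .$$

STEP 0. Take all $\hat z_j$ on the initial trajectory.

STEP 1. Find the minimizer $z$ of $\Psi$.

STEP 2. If $\ell_j\|z_j-\hat z_j\|^2>s$ for some $j$, set $\hat z_j=z_j$ for one such $j$, make the corresponding call, and return to STEP 1.

STEP 3. Otherwise output the control $u$ contained in $z$.

**Theorem 1.** *There are $s_0$ and $C$ such that, for $s\le s_0$ and every problem of $\mathcal P(L,T)$, the method makes at most $1/s$ calls and its output satisfies $J(u)\le J(0)$ and $\sigma(u)^2\le R_T(Cs)$.*

Taking $s=\min\{s_0,s_*/C\}$ gives the upper half of (5).

*Proof.* By Taylor's inequality, each linearized term of $\Psi$, together with its quadratic term, exceeds the corresponding exact term by at least $\ell_j\|z_j-\hat z_j\|^2$. So $\Psi(z)\ge J(u)\ge0$ by (2), and each call lowers $\min\Psi$ by more than $s$. Initially $\min\Psi\le J(0)\le1$. This proves the first two claims.

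At termination $\|z_j-\hat z_j\|\le r_j:=\sqrt{s/\ell_j}$. Optimality supplies multipliers with $\|p_j\|\le2L^j$ for which the gradient of $\tilde f+\sum\langle p_j,\tilde G_j-x_j\rangle$ in the free variables of $z_j$ has norm at most $4\sqrt{s\ell_j}$. By induction,

$$\|p_j\|\le L^j\big(1+4(j+1)\sqrt s\big)<2L^j .$$

The strict inequality forces $x_j=\tilde G_j(z_j)$. Hence $\|x_j-G_j(z_j)\|\le s/(2L^j)$, and the true state with index $j$ differs from $x_j$ by at most $hs/(2L^j)$. Each block of the true trajectory therefore lies within $2r_j$ of $\hat z_j$.

Now evaluate all derivatives on the true trajectory, and put $y_0=\nabla f$ and $y_j=A_{j-1}^*p_{j-1}$. We obtain

$$\|y_j-p_j\|\le8\sqrt{s\ell_{j-1}},\qquad\|B_j^*p_j\|\le8\sqrt{sL^j}\qquad(0\le j<h).\tag{11}$$

It remains to damp these multipliers. We must not lose any constant factor in front of $D$, since that would move the threshold.

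Set $\theta_{-1}=1$. Call $j$ *large* if $\|y_j\|\ge L^j/4$. For large $j$ put $\theta_j=\theta_{j-1}\|y_j\|/\|p_j\|$, and otherwise put $\theta_j=\theta_{j-1}$. By (11), $\theta_j\le(1-32\sqrt s)^{-h}\le2$. Moreover,

$$\theta_{j-1}\|y_j\|\le L^j,\qquad\theta_j\|p_j\|\le L^j .$$

Indeed, the first inequality holds at $j=0$. It implies the second for large $j$, while for other $j$ the second follows from $\|p_j\|\le3L^j/8$. The second implies the first at $j+1$.

Let $\kappa$ be nonnegative and nonincreasing, with $\kappa_{h-1}=0$ if $h<T$. In (3) use the multipliers $\kappa_j\theta_jp_j$ for $j<h$ and zero afterwards. For $a,b\ge0$,

$$\|ay-bp\|^2\le(a\|y\|-b\|p\|)^2+ab\|y-p\|^2 .$$

For large $j$ this gives

$$\|\kappa_{j-1}\theta_{j-1}y_j-\kappa_j\theta_jp_j\|^2\le L^{2j}(\kappa_{j-1}-\kappa_j)^2+512\,s\ell_{j-1}\kappa_{j-1}^2 .$$

For other $j$ the vector on the left equals $\theta_j[(\kappa_{j-1}-\kappa_j)y_j+\kappa_j(y_j-p_j)]$, and the same bound follows from $\|y_j\|<L^j/4$. The $j$th control term is at most $256sL^j\kappa_j^2$. Summing,

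$$\sigma^2\le D+768sV+512s .$$

If $h=T$, the minimum of $D+768sV$ is $R_h(768s)$. If $h<T$, it is $\bar R_h(768s)$, and $h\sqrt s\ge1/128$. In both cases Lemma 1 and (6) give, for small $s_0$,

$$\sigma^2\le R_h(C's)+512s\le R_T(Cs).\qquad\text{Q.E.D.}$$

## 4. THE LOWER BOUND FOR ARBITRARY METHODS

We first build a function that also serves in Section 5. It modifies the chain of [2] by inserting quadratic blocks between the links. Such blocks are a known device; see Zhou [8].

Fix integers $n\ge1$ and $q\ge0$. For $q\ge1$, a *block* is $\mathbb R^{q+1}$ with the norm and self-adjoint operator defined by

$$\|\xi\|^2=\xi_0^2+\xi_q^2+\frac1q\sum_{0<k<q}\xi_k^2,\qquad\langle\xi,\Gamma\xi\rangle=2q\sum_{k=1}^q(\xi_k-\xi_{k-1})^2 .$$

We have $\|\xi-\xi_0\mathbf1\|^2\le\langle\xi,\Gamma\xi\rangle\le8q^2\|\xi\|^2$. So the kernel of $\Gamma$ consists of the constants, and its other eigenvalues lie in $[1,8q^2]$. For $q=0$, a block is $\mathbb R$ with $\Gamma=0$.

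Let $E$ be the orthogonal sum of $n$ blocks, and let $E_k$ be the span of its first $k$ coordinates. Denote by $a_i,b_i$ the first and last coordinates of block $i$, and put $b_0=1$. Let $\mathcal H$ be the orthogonal sum of $M$ copies of $E$, the first of which is identified with $E$. The operator $\Gamma$ acts on every block of $\mathcal H$.

Take a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$, and let $\varphi=2+\arctan$. On $\mathcal H$ put

$$F_0=2+\sum_{i=1}^n\big[\psi(-b_{i-1})\varphi(-a_i)-\psi(b_{i-1})\varphi(a_i)\big],$$

$$F=(1-\chi)F_0+16n^2\chi,\qquad\chi=\psi(\|\xi\|/\Omega).$$

Each bracket is bounded by 4, has bounded derivatives, and is nonincreasing in both arguments. Choose $\Omega=\Omega(n)$ large. Then, with an absolute constant $C_0\ge4$,

$$F(0)=0,\quad F\ge-4n,\quad\|\nabla F\|\le C_0\sqrt n,\quad\|\nabla^2F\|\le C_0/2,$$

and $\|\nabla F-(1-\chi)\nabla F_0\|\le1/40$.

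**Lemma 3.** *If $F(\xi)\le4n^2$, then $\|\xi\|<\Omega$. If also $|b_n|<1$, there is a vector $v$ such that*

$$\langle\nabla F+\Gamma\xi,v\rangle=1,\qquad\|(I+\Gamma)v\|\le40,\qquad|\langle\nabla F+\Gamma P\xi,v\rangle|\le3$$

*for every spectral projector $P$ of $\Gamma$. For $q=0$ this implies $\|\nabla F\|\ge1/40$.*

*Proof.* The bound on $F$ forces $\chi<1/2$. Let $\Pi$ project on $\ker\Gamma$. The partial derivatives of $F_0$ have one sign, and $\|\mathbf1\|^2<3$ in each block. Hence $\|\Pi\nabla F_0\|\ge\|\nabla F_0\|/\sqrt3$. If $\|\nabla F_0\|\ge1/5$, then $\|\Pi\nabla F\|\ge1/40$, and $v=\Pi\nabla F/\|\Pi\nabla F\|^2$ works.

Otherwise $\|\nabla F\|<1/4$. Let $i$ be the first index with $|b_i|<1$. Then $\partial F_0/\partial a_i\le-1/(1+a_i^2)$, so $|a_i|>2$. Thus $|a_i-b_i|>1$, and $\xi'=\xi-\Pi\xi$ has norm at least $1/2$. For $v'=\Gamma^{-1}\xi'$, taken orthogonal to the kernel,

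$$\langle\Gamma P\xi,v'\rangle=\|P\xi'\|^2,\quad|\langle\nabla F,v'\rangle|\le\tfrac12\|\xi'\|^2,\quad\|(I+\Gamma)v'\|\le2\|\xi'\|.$$

Divide $v'$ by $\langle\nabla F+\Gamma\xi,v'\rangle\ge\|\xi'\|^2/2$. Q.E.D.

The next lemma combines the random rotation of [2] with a simulation by Krylov spaces, similar in spirit to that of [9].

**Lemma 4.** *Let $U$ be a uniformly random orthogonal map of $\mathcal H$. A method adaptively chooses points $v_k$, $k\le K=n(q+1)$, and learns $F(\xi^k)$, $U\nabla F(\xi^k)$ and $U\Gamma\xi^k$, where $\xi^k=U^{-1}v_k$. With probability tending to one as $M\to\infty$, uniformly over methods, every $k$ satisfies $F(\xi^k)\ge-4k$ and either $\|\xi^k\|>\Omega$ or $|b_n(\xi^k)|<1/2$.*

*Proof.* Consider first a modified game, in which answer $k$ uses only the terms of $F_0$ that involve just the first $k$ coordinates.

Let $\zeta_1,\dots,\zeta_K$ be independent standard Gaussian vectors in $\mathcal H$. Let $W_k$ be the least $\Gamma$-invariant subspace containing $\zeta_1,\dots,\zeta_k$, and put $Z_k=W_k+E_k$.

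We generate $U$ progressively. Suppose it is defined on $Z_{k-1}$, is conditionally uniform among its extensions, and determines all earlier answers. The component of $v_k$ orthogonal to $UZ_{k-1}$, if nonzero, has a preimage whose direction is uniform in $Z_{k-1}^\perp$. Realize this direction as that of the projection of $\zeta_k$ on $Z_{k-1}^\perp$. Then extend $U$ uniformly to $Z_k$.

Now $\xi^k\in W_k+E_{k-1}$. Since $\Gamma E_{k-1}\subset E_k$, both $\Gamma\xi^k$ and the modified gradient lie in $Z_k$. So answer $k$ is determined and the induction continues.

Let $\omega$ be the norm of the projection from $W_K$ to $E$. For $M\ge K$, the space $W_K$ is a sum of uniformly random $K$-dimensional subspaces of the eigenspaces of $\Gamma$. Each eigenspace has dimension at least $M$, so taking a trace gives $\mathbb E\,\omega^2\le K^2/M$.

Write $\xi^k=w+e$ with $w\in W_k$ and $e\in E_{k-1}$. Then $\|\xi^k\|\ge(1-\omega)\|w\|$. If $\|\xi^k\|\le\Omega$, the projection of $\xi^k$ on $E\ominus E_{k-1}$ has norm at most $\omega\Omega/(1-\omega)$.

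With probability tending to one this is below $1/2$, and then all omitted terms vanish near $\xi^k$. For $\|\xi^k\|>\Omega$ both functions equal $16n^2$. The two games therefore coincide on this event, and the claims follow. Q.E.D.

In all examples the terminal cost is

$$f(y)=\int_{-\infty}^y\max\{0,\min\{1,\,t+3/2,\,1-t\}\}\,dt.\tag{12}$$

It satisfies $f(0)=1$ and $f'=1$ on $[-1/2,0]$. It exceeds 1 for $y>0$ and is constant for $y\ge1$.

**Theorem 2.** *There are $N_0$ and $c$ with the following property. For $N\ge N_0$ and any randomized method making at most $N$ stage calls, there is a problem of $\mathcal P(L,T)$ with scalar state on which, with probability above $1/2$, the output has $J(u)>J(0)$ or $\sigma(u)^2\ge R_T(c/N)$.*

Hence $\max\{N(\varepsilon),N_0\}\ge c/s_*$, which completes (5).

*Proof.* Put $h=\min\{T,N\}$, $n=N+2$, $q=0$ and $r_j^2=L^{-j}/(12n)$. Take independent random maps $U_j$, start from $x(0)=0$, and set

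$$x_j=Lx_{j+1}+C_0^{-1}r_j^2F(\xi^{(j)}),\qquad\xi^{(j)}=U_j^{-1}u_j/r_j\qquad(j<h).$$

For $j\ge h$ set $x_j=Lx_{j+1}$. The problem lies in $\mathcal P(L,T)$, and

$$x(T)=\frac1{12nC_0}\sum_{j<h}F(\xi^{(j)}).$$

Count the free evaluation and the output as queries. Stage $j$ then receives $k_j\le n$ queries, and $\sum_{j<h} k_j\le3n$. Apply Lemma 4 to each stage, treating the other rotations as randomness of the method. For large $M$ its conclusion holds at all $h$ stages with probability above $1/2$.

On this event the output satisfies $F(\xi^{(j)})\ge-4k_j$, so $x(T)\ge-1/4$. Suppose $J(u)\le J(0)$. Then $x(T)\le0$, whence $f'(x(T))=1$ and every $F(\xi^{(j)})\le12n\le4n^2$. Lemma 3 gives

$$\|B_j\|^2\ge sL^{-j}\quad(j<h),\qquad s=\frac1{12n(40C_0)^2}.$$

Substituting $p_j=L^j\kappa_j$ in (3) yields $\sigma^2\ge R_h(s)$. If $h<T$, then $h\sqrt s\ge k_0$ for large $N_0$, so $R_h(s)\ge R_T(s/2)$ by Lemma 1 and (6). Averaging lets us fix the rotations. Q.E.D.

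## 5. METHODS BASED ON THE ADJOINT SYSTEM

Fix $L>1$ and $0<\varepsilon_1<\varepsilon_*$. Constants may now depend on both. For $\varepsilon\le\varepsilon_1$ and large $T$, statement (c) gives $N\asymp L^T\varepsilon^{-2}$. So Nurminski's method with the step of Section 1 is optimal up to a factor of order $T$. No use of adjoint gradients comes close to this.

**Theorem 3.** *For all sufficiently large $T$ and all $0<\varepsilon\le\varepsilon_1$,*

$$c\,L^{3T/2}\varepsilon^{-2}\le N_{\rm adj}(\varepsilon)\le C\,T^{5/4}L^{3T/2}\varepsilon^{-2}.$$

*The upper bound is attained by a deterministic method.*

*Proof of the lower bound.* We assemble $\langle\xi,\Gamma\xi\rangle$ one spectral band per time step. An eigenvector is amplified only in proportion to its eigenvalue, which keeps the tangent vectors short.

Let $t_0$ be a large constant and $t_1=T-t_0$. Let $q$ be the largest integer with $8q^2\le L^{t_1-2}$. For $1\le t\le t_1$, let $P_t$ be the spectral projector of $\Gamma$ for $(L^{t-3},L^{t-2}]$, and let $\alpha_t^2=8L^{t+1-T}$. For $t>t_1$ put $P_t=0$ and $\alpha_t=0$. Write $P_{<t}$ and $P_{>t}$ for the corresponding sums, and define

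$$L_t=\sqrt{L^2-\alpha_t^2},\quad K_t=\prod_{i=t}^{T-1}L_i,\quad\nu=\frac1{8n},\quad r^2=\frac{C_0\nu}{K_1}.$$

For large $t_0$ we have $L^{T-t}/2\le K_t\le L^{T-t}$.

Let $H_t(w)$ equal $\|w\|^2/2$ for $\|w\|\le\alpha_t$ and $\alpha_t\|w\|-\alpha_t^2/2$ otherwise. Put

$$Q_t=\Big(\frac{4K_1}{C_0K_{t+1}L^{2t-2}}\Big)^{1/2}\Gamma^{1/2}P_t .$$

Since $K_1/K_{t+1}\le L^t$, we have $\|Q_t\|\le1$.

The state is $(y,w)\in\mathbb R\times\mathcal H$, and the cost is (12) at $y(T)$. With $\xi=U^{-1}u(0)/r$, set

$$y(1)=C_0^{-1}r^2F(\xi),\qquad w(1)=r\xi/2,$$

$$y(t+1)=L_ty(t)+H_t(Q_tw(t)),\qquad w(t+1)=LP_{>t}w(t).$$

The two rows of the state Jacobian act on orthogonal subspaces, and each has norm at most $L$. The control Jacobian has squared norm at most $r^2n+1/4\le1$ for large $T$. All derivatives are 1-Lipschitz. So the problem lies in $\mathcal P(L,T)$.

If all $H_t$ are in their quadratic regions, then

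$$K_ty(t)=\nu\big[F(\xi)+\tfrac12\langle\xi,\Gamma P_{<t}\xi\rangle\big].\tag{13}$$

Otherwise some $H_t$ contributes at least $K_{t+1}\alpha_t^2/2\ge2$ to $y(T)$. Since $\nu F\ge-1/2$, both sides of (13) at $t=T$ then exceed 1, where $f$ is constant. Hence for every control

$$J(u)=f\big(\nu[F(\xi)+\tfrac12\langle\xi,\Gamma\xi\rangle]\big).$$

An adjoint call can thus be answered by one query of Lemma 4.

Suppose the method makes fewer than $n(q+1)$ calls, and count its output as a further query. If $J(u)\le J(0)$, then $F(\xi)\le0$, $f'=1$, and (13) holds near $u$. On the event of Lemma 4, take $v$ from Lemma 3 and consider the tangent vector generated by $\dot u(0)=rUv$.

By (13), $\dot y(t)=\nu L^{t-T}$ for $t>t_1$, and $|\dot y(t)|\le6\nu L^{t-T}$ for other $t$. The component $P_tv$ survives in $\dot w$ only until time $t$, and its eigenvalues exceed $L^{t-3}$. The kernel component survives only at time 1. Therefore

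$$\|\dot u\|^2+\sum_t\|\dot w(t)\|^2\le Cr^2\|(I+\Gamma)v\|^2\le C'\nu^2nL^{-T}.$$

The cost changes at rate $\nu$, so

$$\sigma^{-2}\le\varepsilon_*^{-2}(1+36L^{-2t_0})+C'nL^{-T}.$$

Fix $t_0$ so that the first term is below $\varepsilon_1^{-2}$. For $n=\lfloor cL^T\varepsilon^{-2}\rfloor$ with small $c$ we obtain $\sigma>\varepsilon$. Since $q\asymp L^{T/2}$, the lower bound follows by averaging over $U$.

*Proof of the upper bound.* Let $u,u'$ be controls at distance at most $\delta$. Their trajectories differ at time $t$ by at most $CL^t\delta$. The adjoint multipliers of $u'$ satisfy $\|p_j'\|\le L^j$. With them, the Lagrangian gradient on the trajectory of $u'$ is $(0,\nabla J(u'))$. On the trajectory of $u$, each of its $T+1$ blocks differs from this by at most $CL^T\delta$.

Pairing this difference with tangent vectors, whose blocks have norm at most $CL^t\|\dot u\|$, shows that $\nabla J$ has Lipschitz constant $\beta=CL^{2T}$. Averaging the multipliers shows that, for any $u^1,\dots,u^m$ within $\delta$ of $u$,

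$$\sigma(u)\le\Big\|\frac1m\sum_k\nabla J(u^k)\Big\|+C\sqrt T L^T\delta.\tag{14}$$

Put $\eta=\varepsilon/2$, and choose $\delta$ so that the last term of (14) equals $\eta$. It now suffices to find a small average of nearby gradients, that is, a stationary point in the sense of Goldstein [10].

For this we use the conjugate-gradient idea of Nemirovski and Yudin [11], with a bisection like that of [12]. Let $b=\beta\delta/\eta\asymp L^T/\sqrt T$, which exceeds 16 for large $T$, and let $m=\lceil\sqrt b\rceil$. The first round starts at $u=0$. A round starting at $u$ sets $v_0=u$, $S_0=0$ and performs the following steps for $k=0,\dots,m-1$.

STEP 1. If $S_k=0$, put $t_k=0$, $e_k=0$ and go to STEP 3. Otherwise put $e_k=S_k/\|S_k\|$ and $\pi(t)=J(v_k-te_k)+\eta t/4$. If $\pi(\delta)\le\pi(0)$, start a new round at $v_k-\delta e_k$.

STEP 2. Bisect $[0,\delta]$, keeping $\pi\le\pi(0)$ at the left end and $\pi>\pi(0)$ at the right end, until the length is at most $\eta/(4\beta)$. Let $t_k$ be the left end.

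STEP 3. Put $\gamma_k=\nabla J(v_k-t_ke_k)$, $S_{k+1}=S_k+\gamma_k$ and $v_{k+1}=v_k-t_ke_k-\gamma_k/\beta$.

If finally $J(v_m)\le J(u)-\eta\delta/8$, start a new round at $v_m$. Otherwise output $u$.

Each pass lowers $J$ by at least $\eta t_k/4+\|\gamma_k\|^2/(2\beta)$. In the last round, therefore,

$$\sum t_k\le\delta/2,\qquad\sum\|\gamma_k\|^2\le b\eta^2/4 .$$

The final bisection interval contains a point where $\pi'>0$. Thus $\pi'(t_k)\ge-\eta/4$, which means $\langle\gamma_k,e_k\rangle\le\eta/2$. It follows that $\|S_{k+1}\|^2\le(\|S_k\|+\eta/2)^2+\|\gamma_k\|^2$, and by induction

$$\|S_k\|\le k\eta/2+\Big(\sum_{i<k}\|\gamma_i\|^2\Big)^{1/2}\le m\eta .$$

All the $\gamma_k$ were therefore taken within $\delta/2+m\eta/\beta\le\delta$ of $u$, and (14) gives $\sigma(u)\le\varepsilon$.

There are at most $1+8/(\eta\delta)$ rounds, each with $O(\sqrt b\log b)$ calls. The total is $O(T^{5/4}L^{3T/2}\varepsilon^{-2})$. Q.E.D.

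## 6. COMPUTATIONAL ASPECTS

The systems of [1] are time-invariant. Both lower bounds survive this restriction.

For Theorem 2, build the example with $L'$ slightly below $L$. By continuity, the bound $\sigma^2\ge R_h(s)$ becomes at worst $\sigma^2\ge R_h(s/2)$. Add a clock state with $\tau(t+1)=\tau(t)/2$ and $\tau(0)=\tau_0$. Multiply the control term of time $t$ by a bump function of $\tau/\tau_0$ that takes values in $[0,1]$ and equals 1 near $2^{-t}$. Choose the supports disjoint, and sum over $t$. The control terms and their gradients are bounded, so all new derivatives are $O(1/\tau_0)$ and the problem lies in $\mathcal P(L,T)$ for large $\tau_0$. A call reveals at most one stage. Tangent vectors have $\dot\tau=0$, so $\sigma$ is unchanged.

For Theorem 3, use the state $(X_1,\dots,X_T)$ and the control $(Y_0,\dots,Y_{T-1})$. Update every $X_{t+1}$ to $g_t(X_t,Y_t)$ simultaneously, with $X_0=x(0)$, and take the cost $f(X_T)$. The block structure preserves the class. The variables $X_t(t),Y_t(t)$ form a decoupled copy of the original problem, so $J$ and $\sigma$ are unchanged.

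Our bounds count evaluations, not arithmetic, and the examples have large dimension. They make no claim for a fixed dimension, or for outputs allowed to cost more than the initial control. The factor $T^{5/4}$ in Theorem 3 remains unresolved.
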